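# A Short Proof of the Compound Poisson Limit for Local Linear Change Point Estimation

Claude

*Autonomous unpublished manuscript*

We study the difference between the right and left local linear estimates near the jump of a random design regression function. The main theorem of Grégoire and Hamrouni (2002) states that this process, suitably rescaled, converges to a compound Poisson process with drift. That statement is false as printed: the limit has no drift, its jumps are half as large, and continuity of the kernel alone does not ensure convergence. We prove the corrected theorem in the Skorokhod space. The only assumption added to the original ones is that the kernel has bounded variation. The errors need only a finite variance, and the bandwidth need only satisfy $h_n\to0$ and $nh_n\to\infty$. The proof rests on the normal equations, one monotonicity lemma, and the Poisson limit of the binomial law.

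*AMS subject classifications:* 62G08; 62G20; 60F17; 60G55.

*Key words and phrases:* local linear regression; change points; compound Poisson processes; kernels of bounded variation.

## 1. INTRODUCTION

A jump in a regression function can be located by fitting the data separately on the two sides of a point $t$ and looking for a large difference $\hat\gamma(t)$ between the fits. Müller [9] did this with kernel smoothers, and Loader [7] with local polynomials in a fixed design. Grégoire and Hamrouni [4] treated local linear fits with a random design, a variable noise level and an arbitrary error law of finite variance. Their main result, Theorem 3.1 of [4], is a functional limit theorem for $\hat\gamma$ at distances of order $n^{-1}$ from the change point $\tau$.

Their proof first expands the ratios which define the estimates and reduces them to the row sums of a triangular array. It then applies the Cramér–Wold device and Gnedenko's criterion for infinitely divisible limits, identifies the characteristic function in three cases, and checks tightness. Three of its lemmas are only sketched, the details being left to a technical report.

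Our argument separates two effects of moving $t$ away from $\tau$. All the kernel weights change slightly, and a few observations pass from one fit to the other. A single lemma shows that the first effect is uniformly negligible. The second gives an explicit step process, whose limit is found by conditioning on the number of steps. Characteristic functions and tightness criteria are not needed, and no lemma of [4] is used.

The statement in [4] has to be amended in two ways. First, its limit is incorrect: the drift must be removed and the jumps halved. Second, it asks only that the kernel be continuous, although its proof uses Lipschitz bounds. We give a continuous kernel for which there is no limit at all. We therefore assume bounded variation, which covers every Lipschitz kernel. No other hypothesis is strengthened.

Compound Poisson limits without drift are familiar in parametric jump and threshold models; see Chan [2], Kosorok [6, Section 14.5.1] and Grønneberg *et al.* [5]. Closer to our setting, Porter and Yu [10] obtain the rate $n^{-1}$ for a difference kernel estimator of the location, and Yu and Phillips [12] obtain compound Poisson asymptotics for an integrated version of it. The tools we use are classical. The matrix form of the estimates is found in Fan and Gijbels [3]. Our lemma adapts the usual proof of the Glivenko–Cantelli theorem. For Poisson approximation of the sample points in a small set, see Reiss [11] and, with marks, Maumy and Varron [8]. Our contribution is the short route from the local linear process to these facts, together with the two corrections.

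Section 2 sets up the model and the estimates. Section 3 states the theorem and compares it with the printed one. Section 4 contains two examples and some remarks on scope. The proof is in Section 5 and does not depend on Section 4.

## 2. THE MODEL AND SOME PRELIMINARIES

The observations are
$$
Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\quad i=1,\dots,n,\qquad m(x)=m_0(x)+\gamma\mathbf 1_{[\tau,1]}(x),
$$
with $\gamma>0$. The $X_i$ are i.i.d. on $[0,1]$. The $\varepsilon_i$ are i.i.d. with mean zero and variance one, and are independent of the $X_i$. We assume:

(A1) The density $f$ of $X_1$ is continuous and positive on $[0,1]$.

(A2) The function $m_0$ is continuous.

(A3) The conditional standard deviation $\sigma$ is continuous.

(A4) $0<\tau<1$.

In [4], (A2) also requires two continuous derivatives. We write $m_-(\tau)=m_0(\tau)$ and $m_+(\tau)=m_0(\tau)+\gamma$.

The kernel $K_+$ is continuous on $[-1,0]$ and zero elsewhere, and $K_-(x)=K_+(-x)$. Put
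$$
K_l^+=\int_{-1}^0x^lK_+(x)\,dx,\qquad d=K_0^+K_2^+-(K_1^+)^2 .
$$
We suppose that $d\ne0$ and define the equivalent kernel by $M_+(x)=(K_2^+-xK_1^+)K_+(x)/d$. In [4] the kernel is positive and scaled so that $d=1$. Such a scaling does not affect the estimates.

Write $h=h_n$, $N=nh$ and $U_i=(X_i-\tau)/h$. Let $e=(1,0)^{\mathsf T}$ and
$$
k(u)=K_+(-|u|),\qquad g(u)=k(u)\begin{pmatrix}1\\u\end{pmatrix},\qquad G(u)=k(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}.
$$
The right and left fits at $\tau+hy$ use the indices $I_+(y)=\{i:U_i>y\}$ and $I_-(y)=\{i:U_i\le y\}$. Set
$$
S_\pm(y)=\sum_{i\in I_\pm(y)}G(U_i-y),\qquad T_\pm(y)=\sum_{i\in I_\pm(y)}g(U_i-y)\,(Y_i-m_\pm(\tau)).
$$
The local linear estimate is the intercept of a weighted least squares line. Since it reproduces constants, the normal equations give
$$
\hat m_\pm(\tau+hy)=m_\pm(\tau)+e^{\mathsf T}\theta_\pm(y),\qquad S_\pm(y)\,\theta_\pm(y)=T_\pm(y). \tag{1}
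$$
The jump estimate is $\hat\gamma=\hat m_+-\hat m_-$. We shall also need the matrices
$$
\Sigma_\pm=\int_{\pm u>0}G(u)\,du=\begin{pmatrix}K_0^+&\mp K_1^+\\ \mp K_1^+&K_2^+\end{pmatrix}.
$$
Both have determinant $d$, and
$$
k(0)\,e^{\mathsf T}\Sigma_\pm^{-1}e=M_+(0). \tag{2}
$$

An observation lying exactly at the point of estimation is assigned here to the left fit only. This changes the estimate of [4] only at the design points. It selects the right-continuous version, which a statement in the Skorokhod space requires.

## 3. THE MAIN RESULTS

Fix $M>0$. For scaling sequences $\alpha=\alpha(n,h_n)$ and $\beta=\beta(n,h_n)$, the deviation process of [4] is
$$
\mathscr Z_n(z)=\alpha\left(\hat\gamma\Big(\tau+\frac h\beta z\Big)-\hat\gamma(\tau)\right),\qquad z\in[-M,M].
$$
We use the following conditions, of which the first three are those of [4].

H1. $K_+(0)>0$ and $K_+(-1)=0$.

H2. $\alpha/\beta\to L_4\in(0,\infty)$.

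H3. $\alpha/(nh)\to L_5\in(0,\infty)$.

H4. $K_+$ has bounded variation.

The paths of $\mathscr Z_n$ belong to $\mathscr D[-M,M]$ on the event that the determinants of $S_\pm(z/\beta)$ stay away from zero for $|z|\le M$. The proof shows that this event has probability tending to one, so the definition of $\mathscr Z_n$ elsewhere is immaterial.

We keep the constants of [4]:
$$
\lambda_1=2L_5M_+(0),\qquad \lambda_2=\frac{L_4}{L_5}f(\tau),\qquad \lambda_3=\frac{\lambda_1\lambda_2}{2}.
$$
Let $\Pi^+,\Pi^-$ be Poisson processes of rate $\lambda_2$, and let $\varepsilon_i^\pm$ be copies of $\varepsilon_1$, all mutually independent. Let $\mathscr N$ be the right-continuous version of
$$
\mathscr N(z)=\begin{cases}\displaystyle\sum_{i=1}^{\Pi^+(z)}\big(-\gamma-2\sigma(\tau)\varepsilon_i^+\big),&z\ge0,\\[3mm] \displaystyle\sum_{i=1}^{\Pi^-(-z)}\big(-\gamma+2\sigma(\tau)\varepsilon_i^-\big),&z<0.\end{cases}
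$$

**THEOREM 3.1.** *Suppose that* (A1)–(A4) *and* H1–H4 *hold, that $h_n\to0$ and that $nh_n\to\infty$. Then*
$$
\mathscr Z_n\Rightarrow\mathscr Z=\frac{\lambda_1}{2f(\tau)}\,\mathscr N\qquad\text{in }\mathscr D[-M,M]. \tag{3}
$$

The limit printed in [4] is instead
$$
\mathscr Z^*(z)=-\frac{\lambda_3}{f(\tau)}\gamma|z|+\frac{\lambda_1}{f(\tau)}\mathscr N(z). \tag{4}
$$

**COROLLARY 3.1.** *Under the assumptions of Theorem* 3.1, *if $K_+$ is nonnegative, then $\mathscr Z_n$ does not converge in law to $\mathscr Z^*$.*

*Proof of Corollary* 3.1. Here $M_+(0)>0$, so $\lambda_3>0$ and the paths of $\mathscr Z^*$ have nonzero slope between their jumps. The paths of $\mathscr Z$ are step functions. The two laws therefore differ, and weak limits are unique. ∎

The discrepancy can be traced. Since $E\mathscr N(z)=-\lambda_2\gamma|z|$, the limit (3) can be written as
$$
\mathscr Z(z)=-\frac{\lambda_3}{f(\tau)}\gamma|z|+\frac{\lambda_1}{2f(\tau)}\big(\mathscr N(z)-E\mathscr N(z)\big).
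$$
Thus the drift in (4) is the mean of the true limit, and it should accompany a *centered* jump process. The centering term $-itu$ of Kolmogorov's formula is missing from the characteristic functions displayed after Lemma 5.4 of [4]. In addition, the calculation preceding Lemma 5.3 of [4] yields the jump factor $L_5M_+(0)$, which is doubled from that lemma onwards.

## 4. EXAMPLES AND RELATED ISSUES

*A check without noise.* The failure of (4) can be seen directly. Take $m_0=0$ and $\sigma=0$, and fix $z\ne0$. If no design point lies between $\tau$ and $\tau+hz/\beta$, each of the four fits in $\mathscr Z_n(z)$ sees constant data, so $\mathscr Z_n(z)=0$. The probability of this event tends to $e^{-\lambda_2|z|}>0$. For a nonnegative kernel, however, $\mathscr Z^*(z)\le-\lambda_3\gamma|z|/f(\tau)<0$ almost surely.

*A rough kernel.* Condition H4 cannot simply be omitted, whatever limit is proposed.

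**PROPOSITION 4.1.** *Let $X_1$ be uniform, $\varepsilon_1$ standard normal, $m_0=0$, $\gamma=\sigma=1$ and $\tau=1/2$. Take $h=n^{-1/2}$, $\alpha=\beta=nh$ and $M=1$. There is a nonnegative kernel $K_+$, continuous on $[-1,0]$ and satisfying* H1, *for which $|\mathscr Z_n(1)|\to\infty$ in probability along a subsequence. In particular, $\mathscr Z_n$ has no weak limit.*

*Proof of Proposition* 4.1. We use a Weierstrass function:
$$
w(u)=\sum_{l\ge1}2^{-l}\cos(16^l\pi u),\qquad K_+(-u)=(1-u)(2+w(u)),\quad 0\le u\le1 .
$$
As $|w|\le1$, we have $d>0$, $K_2^+\ge1/12$ and $|K_1^+|\le1/2$. On $[0,1]$,
$$
e^{\mathsf T}\Sigma_+^{-1}g(u)=\ell(u)(2+w(u)),\qquad \ell(u)=(1-u)(K_2^++K_1^+u)/d,
$$
and the polynomial $\ell$ is at least some $c>0$ on $[0,1/7]$. For large $n$, the determinants of $S_\pm$ stay away from zero as soon as each of the intervals $\pm[1/4,1/2]$ contains two of the $U_i$. This has probability tending to one.

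Let $n=256^j$ with $j\ge2$, so that $N=16^j$. Put $y=1/N$ and $J=\{i:y<U_i\le y+1/8\}$. For $i\in J$, the coefficient of $\varepsilon_i$ in $\mathscr Z_n(1)$ is
$$
a_i=Ne^{\mathsf T}\big[S_+(y)^{-1}g(U_i-y)-S_+(0)^{-1}g(U_i)\big].
$$
Both $S_+(0)$ and $S_+(y)$ have mean $N\Sigma_+$ and entries of variance $O(N)$. Hence, uniformly in $i\in J$,
$$
a_i=\ell(U_i)\,[w(U_i-y)-w(U_i)]+O_P(N^{-1/2}).
$$
Since $\#J=O_P(N)$ and $y+1/8<1/7$, the triangle inequality gives
$$
\Big(\sum_{i\in J}a_i^2\Big)^{1/2}\ge c\,Q^{1/2}-O_P(1),\qquad Q=\sum_{i\in J}[w(U_i-y)-w(U_i)]^2 .
$$
The terms of the series for $w(u-y)-w(u)$ are orthogonal on every interval of length $1/8$, and the $j$th term is $-2^{1-j}\cos(16^j\pi u)$. Therefore $EQ\ge N4^{1-j}/16=4^{j-1}$. The summands of $Q$ are at most $4$, so $\operatorname{Var}Q\le4EQ$ and $Q\to\infty$ in probability.

Given the design, $\mathscr Z_n(1)$ is thus normal with a variance tending to infinity in probability. Its probability of lying in any fixed bounded interval tends to zero. ∎

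*Scope.* Theorem 3.1, like its counterpart in [4], concerns a neighborhood of $\tau$ of size $O(n^{-1})$. Conclusions about the maximizer of $\hat\gamma$ over $[h,1-h]$ also require control outside this neighborhood, and we make no claim about them.

## 5. PROOF OF THEOREM 3.1

Put $\delta=M/\beta$. By H2 and H3, $N/\beta\to L_4/L_5$, so $\delta\to0$ and $N\delta$ is bounded. We take $n$ so large that $\delta\le1$ and $[\tau-2h,\tau+2h]\subset[0,1]$. The letter $C$ denotes constants independent of $n$. The density of $U_1$ is $hf(\tau+hu)\le Ch$. **All $O_P$ and $o_P$ terms in this section are uniform in $|y|\le\delta$.**

The following lemma controls the effect of shifting the weights.

**LEMMA 5.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, of bounded variation, and constant on each of $(-\infty,-1]$ and $[1,\infty)$. For each $n$, let the pairs $(U_i,\xi_i)$ be i.i.d., and let $b_n$ be a number such that*
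$$
E(\xi_1^2\mid U_1)\le C\quad\text{and}\quad|E(\xi_1\mid U_1)|\le b_n\qquad\text{on }\{|U_1|\le2\}.
$$
*Then $W(y)=\sum_{i=1}^n\xi_i\,[\varphi(U_i-y)-\varphi(U_i)]$ satisfies*
$$
\sup_{|y|\le\delta}|W(y)|\le Cb_n+o_P(1).
$$

*Proof of Lemma* 5.1. By the Jordan decomposition we may suppose that $\varphi$ is nondecreasing. For $-\delta\le y\le y'\le\delta$, the function $\varphi(u-y)-\varphi(u-y')$ is nonnegative, vanishes for $|u|>2$, and has integral $(y'-y)(\varphi(1)-\varphi(-1))$. Hence
$$
nE[\varphi(U_1-y)-\varphi(U_1-y')]\le CN(y'-y)\le C(y'-y)/\delta. \tag{5}
$$
In particular $|EW(y)|\le Cb_n$, and it remains to show that $W-EW=o_P(1)$.

For this we use only the second moment bound. Treating the positive and negative parts of $\xi_i$ separately, we may suppose that $\xi_i\ge0$. Then $W$ is nonincreasing. If $\omega$ is the modulus of continuity of $\varphi$, (5) gives
$$
\operatorname{Var}W(y)\le C\omega(\delta)\to0,\qquad |EW(y)-EW(y')|\le C|y-y'|/\delta .
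$$
Fix an integer $q\ge1$ and let $y_j=j\delta/q$ for $|j|\le q$. By monotonicity,
$$
\sup_{|y|\le\delta}|W(y)-EW(y)|\le\max_{|j|\le q}|W(y_j)-EW(y_j)|+C/q .
$$
The maximum tends to zero in probability by Chebyshev's inequality, and $q$ is arbitrary. ∎

### 5.1. Approximation by a Step Process

Let $V_i=\beta U_i$ and
$$
\mathscr N_n(z)=\begin{cases}\displaystyle\sum_{i:\,0<V_i\le z}\big(-\gamma-2\sigma(\tau)\varepsilon_i\big),&z\ge0,\\[3mm] \displaystyle\sum_{i:\,z<V_i\le0}\big(-\gamma+2\sigma(\tau)\varepsilon_i\big),&z<0.\end{cases} \tag{6}
$$
Write $\kappa=L_5M_+(0)/f(\tau)=\lambda_1/(2f(\tau))$.

**THEOREM 5.1.** *Under the assumptions of Theorem* 3.1,
$$
\sup_{|z|\le M}|\mathscr Z_n(z)-\kappa\mathscr N_n(z)|\to0\quad\text{in probability.}
$$

*Proof of Theorem* 5.1. Let $y=z/\beta$, and write $\Delta F=F(y)-F(0)$ for any function $F$. Subtracting the normal equations (1) at $y$ and at $0$ gives the exact identity
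$$
S_\pm(y)\,\Delta\theta_\pm=\Delta T_\pm-(\Delta S_\pm)\,\theta_\pm(0). \tag{7}
$$
We evaluate its terms.

*The fits at $\tau$.* Let $r_n=\sup_{|x-\tau|\le2h}|m_0(x)-m_0(\tau)|$, which tends to zero. Almost surely no $X_i$ equals $\tau$, and then
$$
Y_i-m_\pm(\tau)=m_0(X_i)-m_0(\tau)+\sigma(X_i)\varepsilon_i\qquad\text{for }i\in I_\pm(0). \tag{8}
$$
Thus $T_\pm(0)/N$ has mean $O(r_n)$. The mean of $S_\pm(0)/N$ is $\int_{\pm u>0}G(u)f(\tau+hu)\,du$, which tends to $f(\tau)\Sigma_\pm$. The entries of both have variance $O(1/N)$. Consequently
$$
S_\pm(0)/N=f(\tau)\Sigma_\pm+o_P(1),\qquad\theta_\pm(0)=o_P(1). \tag{9}
$$

*The increments.* The observations which change sides are recorded by
$$
c_i(y)=\mathbf 1\{U_i\le y\}-\mathbf 1\{U_i\le0\}.
$$
Indeed $\mathbf 1\{i\in I_\pm(y)\}=\mathbf 1\{i\in I_\pm(0)\}\mp c_i(y)$, so
$$
\begin{aligned}
\Delta S_\pm&=\sum_{i\in I_\pm(0)}[G(U_i-y)-G(U_i)]\ \mp\ \sum_ic_i(y)\,G(U_i-y),\\
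\Delta T_\pm&=\sum_{i\in I_\pm(0)}[g(U_i-y)-g(U_i)](Y_i-m_\pm(\tau))\ \mp\ \sum_ic_i(y)\,g(U_i-y)(Y_i-m_\pm(\tau)).
\end{aligned}
$$
By H1 and H4, the entries of $G$ and $g$ are continuous on $\mathbb R$, have bounded variation and vanish outside $[-1,1]$. Lemma 5.1 therefore applies to the first sum on each line. With $\xi_i=\mathbf 1\{i\in I_\pm(0)\}$ and $b_n=1$, it shows that the first sum in $\Delta S_\pm$ is $O_P(1)$. With $\xi_i=(Y_i-m_\pm(\tau))\mathbf 1\{i\in I_\pm(0)\}$ and, by (8), $b_n=r_n$, it shows that the first sum in $\Delta T_\pm$ is $o_P(1)$.

For the second sums, note that $c_i(y)\ne0$ implies $|U_i|\le\delta$ and $|U_i-y|\le\delta$. Moreover
$$
\sum_{i:\,|U_i|\le\delta}(1+|\varepsilon_i|)=O_P(1), \tag{10}
$$
since the mean of this sum is at most $CN\delta$. As $|Y_i-m_\pm(\tau)|\le C(1+|\varepsilon_i|)$, both second sums are $O_P(1)$. By (10) and the continuity of $g$, replacing $g(U_i-y)$ by $g(0)=k(0)e$ in the second sum of $\Delta T_\pm$ costs $o_P(1)$. We obtain
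$$
\Delta S_\pm=O_P(1),\qquad \Delta T_\pm=\mp k(0)\,e\sum_ic_i(y)(Y_i-m_\pm(\tau))+o_P(1)=O_P(1). \tag{11}
$$

*Conclusion.* By (9) and (11), $S_\pm(y)/N=f(\tau)\Sigma_\pm+o_P(1)$. So the determinants stay away from zero with probability tending to one, and H3 gives
$$
\alpha S_\pm(y)^{-1}=\frac{L_5}{f(\tau)}\Sigma_\pm^{-1}+o_P(1).
$$
The last term of (7) is $O_P(1)\,o_P(1)$. Hence (2), (7) and (11) yield
$$
\alpha\,e^{\mathsf T}\Delta\theta_\pm=\mp\kappa\sum_ic_i(y)(Y_i-m_\pm(\tau))+o_P(1).
$$
Subtracting the left increment from the right one, we get
$$
\mathscr Z_n(z)=\kappa\sum_ic_i(y)\big(m_+(\tau)+m_-(\tau)-2Y_i\big)+o_P(1).
$$
By (8), (10) and the continuity of $m_0$ and $\sigma$, we may replace $Y_i$ here by $m_\pm(\tau)+\sigma(\tau)\varepsilon_i$ for $i\in I_\pm(0)$, with total error $o_P(1)$. The $i$th term of the sum then equals $-\gamma-2\sigma(\tau)\varepsilon_i$ if $0<U_i\le y$, equals $-\gamma+2\sigma(\tau)\varepsilon_i$ if $y<U_i\le0$, and vanishes otherwise. The sum is therefore $\mathscr N_n(z)$. ∎

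### 5.2. Proof of Theorem 3.1

The density $p_n$ of $V_1$ satisfies
$$
np_n(v)=\frac N\beta f\Big(\tau+\frac h\beta v\Big)\to\lambda_2\qquad\text{uniformly on }[-M,M]. \tag{12}
$$
The number $\nu_n$ of points $V_i$ in $[-M,M]$ is thus binomial with mean tending to $2M\lambda_2$. It converges in law to a Poisson variable $\nu$ with that mean.

Given $\nu_n=j$, these $j$ points, listed by index, are i.i.d. with density proportional to $p_n$ on $[-M,M]$. Their marks $\varepsilon_i$ are independent copies of $\varepsilon_1$, independent of the points. By (12), the conditional law of the $j$ marked points converges in total variation to that of $j$ independent uniform points with such marks.

A homogeneous Poisson process on $[-M,M]$ consists of a Poisson number of independent uniform points. So formula (6), applied to $\nu$ uniform marked points, produces $\mathscr N$. For every Borel set $B\subset\mathscr D[-M,M]$ it follows that
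$$
\mathbb P(\mathscr N_n\in B)=\sum_{j\ge0}\mathbb P(\nu_n=j)\,\mathbb P(\mathscr N_n\in B\mid\nu_n=j)\longrightarrow\mathbb P(\mathscr N\in B).
$$
Indeed each term converges to its counterpart for $\mathscr N$, and the terms with $j>q$ contribute at most $E\nu_n/q\le C/q$.

In particular $\kappa\mathscr N_n\Rightarrow\kappa\mathscr N$. The Skorokhod distance is at most the uniform distance, so by Theorem 5.1 the distance between $\mathscr Z_n$ and $\kappa\mathscr N_n$ tends to zero in probability. In a separable metric space such a perturbation preserves a weak limit (Billingsley [1, Theorem 4.1]). Hence $\mathscr Z_n\Rightarrow\kappa\mathscr N$, which is (3). ∎
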